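\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\polylog}{polylog}

\title{Deterministic Cut Thresholds and Approximate Gomory--Hu Trees\\ for Symmetric Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a symmetric submodular function on $n$ elements with integer values in $[0,M]$. We give a deterministic algorithm that finds all elements whose connectivity to a given root is below a given threshold. It solves submodular minimization instances of total size $n\polylog(nM)$. From it we obtain, again deterministically, a $(1+\varepsilon)$-approximate Gomory--Hu tree of $f$ with total size $\varepsilon^{-1}n\polylog(nM)$. If the pairwise connectivities take $D$ distinct values, we obtain an exact tree with total size $Dn\polylog(nM)$. Earlier reductions with polylogarithmic overhead are either randomized or specific to graphs. We give applications to query complexity, weighted hypergraphs and element connectivity.
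\end{abstract}

\section{Introduction}

A Gomory--Hu tree stores a minimum cut for every pair of vertices of a graph \cite{GH61}. Every symmetric submodular function has such a tree, and the classical construction finds it with $n-1$ calls to submodular function minimization (SFM). Much of the recent progress on reducing the number of calls rests on the \emph{isolating cut lemma} of Li and Panigrahi \cite{LP20}. Mukhopadhyay and Nanongkai \cite{MN21} and Chekuri and Quanrud \cite{CQ21} extended this lemma to symmetric submodular functions. Applied to random sets of terminals, it finds a non-trivial minimizer. In the same way it solves the \emph{cut threshold} problem, which asks for all elements whose connectivity to a root is below a threshold, and this leads to approximate Gomory--Hu trees \cite{LP21}.

For graphs the randomness has been removed, first for minimum and Steiner cuts \cite{LP20,DL24} and then for exact Gomory--Hu trees \cite{AKL25,GY26}. These algorithms use expander decompositions or their relaxations, which describe all near-minimum cuts at once. Symmetric submodular functions have no such description: one heavy hyperedge containing every vertex makes all cuts near-minimum. For general functions, Kenneth-Mordoch and Krauthgamer \cite[Appendix A]{KK25} state an exact construction with polylogarithmic overhead, based on the randomized reduction of \cite{GKYY25}. We do not use that statement. We know of no published deterministic bound better than $n-1$ SFM calls for cut thresholds or for $(1+\varepsilon)$-approximate trees. Even for one non-trivial minimizer, Queyranne's $O(n^3)$ queries \cite{Que98} are recorded as the best deterministic bound in \cite{FW26}.

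We show that neither problem needs randomness when the function is integer-valued. The overhead is $\polylog(nM)$ for exact cut thresholds, $\varepsilon^{-1}\polylog(nM)$ for $(1+\varepsilon)$-approximate trees, and $D\polylog(nM)$ for exact trees with $D$ distinct connectivity values. We do not obtain polylogarithmic overhead for exact trees in general, and we make no attempt to optimize the logarithmic factors.

The difficult case is a long nested chain of cuts below the threshold. A random sample is likely to isolate a terminal high in the chain, whereas a deterministic choice may reveal only one new cut at a time. Our main observation is that such a chain is \emph{rigid}: a set pays for every alternation along it, even when all cuts are near-minimum. We use this to simulate sampling. Weight is moved between terminals, by minimizing over several coupled copies of the function, so that every cut of the chain keeps roughly its share. Rigidity forces the weight to end up on few levels of the chain.

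Several ingredients come from earlier work. The recursion that builds the tree is that of \cite{LP21}, and taking the pivot from a large connectivity class is an idea of \cite{AKL25}. Thinning the terminals while preserving their share in small cuts is done for graphs in \cite{AKL25,GY26}. Our rounds follow the rake-and-compress pattern of \cite{MR85}. The terminal orderings in Section~\ref{sec:hitting} are of the kind studied by Hao and Orlin \cite{HO94} and Kolmogorov \cite{Kol22}.

\paragraph{Organization.} Section~\ref{sec:tree} states the results and derives the tree construction from the cut threshold lemma. Section~\ref{sec:threshold} proves that lemma. Sections~\ref{sec:query} and~\ref{sec:hyper} contain the applications.

\section{Extension to Gomory--Hu trees}\label{sec:tree}

Throughout, $f:2^V\to\{0,\dots,M\}$ is symmetric and submodular, $f(\emptyset)=0$, and $n=|V|\ge2$. The notation $\tO(\cdot)$ hides $\polylog(nM)$ factors. We write $\lambda(u,v)$ for the minimum value of a set that contains $u$ but not $v$. For a set $T$ of terminals, $\lambda(T)$ is the minimum of $\lambda(u,v)$ over distinct $u,v\in T$.

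A \emph{cut tree} is a tree on $T$ together with a map $\pi:V\to T$ that fixes $T$. The weight of a tree edge is the value of $f$ on the preimage of either of its sides. Let $\tilde\lambda(u,v)$ be the smallest weight on the path from $u$ to $v$, so that $\tilde\lambda\ge\lambda$. The tree is a \emph{Gomory--Hu tree} if $\tilde\lambda=\lambda$.

Let $\cA$ be a deterministic SFM algorithm. A \emph{call} to $\cA$ is given sets $Z\subseteq U\subseteq V$ and minimizes
\begin{equation}\label{eq:call}
\alpha\sum_{i=1}^K f(Z\cup Y_i)+\sum_{v\in U\setminus Z}\phi_v\big(\one[v\in Y_1],\dots,\one[v\in Y_K]\big)
\qquad\text{over } Y_1,\dots,Y_K\subseteq U\setminus Z .
\end{equation}
Here $\alpha$ is a positive integer, and each $\phi_v$ is an explicit quadratic polynomial with integer coefficients whose quadratic coefficients are non-positive. Thus \eqref{eq:call} is submodular on $K$ copies of $U\setminus Z$. In all our calls, $K$ and the bit lengths of the coefficients are $\tO(1)$.

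Given positive weights $\mu$ on $V$, the \emph{size} of the call is $K\mu(U)$. The \emph{cost} of an algorithm is the total size of its calls. In all our procedures the time spent outside $\cA$ obeys the stated cost bound up to an $\tO(1)$ factor. In the next theorem $\mu\equiv1$; other weights are needed only in Section~\ref{sec:hyper}.

\begin{theorem}\label{thm:tree}
Let $T\subseteq V$ with $|T|\ge2$, and let $\lambda_0=\lambda(T)$. There is a deterministic algorithm $\cB$ that
\begin{enumerate}
\item given $\varepsilon\in(0,1]$, computes at cost $\tO(n/\varepsilon)$ a cut tree with
\[
\lambda(u,v)\le\tilde\lambda(u,v)\le\lambda(u,v)+\varepsilon\big(\lambda(u,v)-\lambda_0\big)\qquad\text{for all distinct }u,v\in T;
\]
\item computes a Gomory--Hu tree at cost $\tO(nD)$, where $D$ is the number of distinct values $\lambda(u,v)$ with $u,v\in T$.
\end{enumerate}
\end{theorem}

\begin{remark}
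The first guarantee is stronger than a $(1+\varepsilon)$-approximation. By integrality, the tree is exact for every pair with $\lambda(u,v)<\lambda_0+1/\varepsilon$. In particular, for $T=V$ its lightest edge gives a non-trivial minimizer of $f$.
\end{remark}

For $\emptyset\ne A\subseteq U$, let $S(A,U)$ be the inclusion-wise minimal minimizer of $f$ over the sets $X$ with $A\subseteq X\subseteq U$. We call $U$ its \emph{region}. This minimizer is unique, and one call of size $\mu(U)$ finds it by minimizing $(n+1)f(X)+|X|$. We will use three standard uncrossing facts.

\begin{fact}\label{fact}
Let $S=S(A,U)$ and $S'=S(A',U')$.
\begin{enumerate}
\item[(a)] $f(Y\cap S)\le f(Y)$ for every $Y\subseteq U$.
\item[(b)] If $A'\subseteq S$ and $U'\subseteq U$, then $S'\subseteq S$.
\item[(c)] If $A\cap S'=A'\cap S=\emptyset$, then $S\cap S'=\emptyset$.
\end{enumerate}
In particular, two sets $S(u,U)$ and $S(v,U)$ that intersect are nested.
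\end{fact}

\begin{proof}
Part (a) follows from submodularity and $f(Y\cup S)\ge f(S)$. For (b), apply (a) to $Y=S'$ and use the minimality of $S'$. Symmetry and submodularity give \emph{posimodularity}: $f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y)$. In (c), the sets $S\setminus S'$ and $S'\setminus S$ are feasible for the two problems, so both are minimizers. Hence $S\setminus S'=S$.
\end{proof}

Given an integer threshold $\tau$, a set $X$ is \emph{light} if $f(X)<\tau$. Our main technical result is the following.

\begin{theorem}[Cut threshold lemma]\label{thm:threshold}
Let $s\in V$, $T\subseteq V-s$, and let $\tau$ be an integer. There is a deterministic algorithm of cost $\tO(\mu(V))$, making only calls with $s\notin U$, that outputs $\tO(1)$ families of pairwise disjoint light subsets of $V-s$ such that
\begin{enumerate}
\item a terminal $v\in T$ lies in some output set if and only if $\lambda(v,s)<\tau$, and
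\item every output set $Y$ equals $S(u,Y)$ for some $u\in T\cap Y$.
\end{enumerate}
\end{theorem}

We also need one of its subroutines. For $T\subseteq U$, let $\nu(U,T)$ be the maximum number of pairwise disjoint light subsets of $U$ that each meet $T$.

\begin{lemma}[Hitting set]\label{lem:hitting}
Given $T\subseteq U$ and $\tau$, we can compute deterministically, at cost $\tO(\mu(U))$ and with calls inside $U$, a set $H\subseteq T$ such that every light subset of $U$ that meets $T$ also meets $H$. Moreover, $S(u,U\setminus(H-u))$ is light for every $u\in H$, and $|H|=\nu(U,T)$.
\end{lemma}

We call $H$ a \emph{hitting set for} $(U,T)$. Both statements are proved in Section~\ref{sec:threshold}. We first show how they imply Theorem~\ref{thm:tree}.

Let $k=|T|\ge2$. For an integer $\sigma\ge0$, the relation $\lambda(u,v)\ge\sigma$ partitions $T$ into \emph{$\sigma$-classes}, and no set of value less than $\sigma$ splits a class. A class is \emph{large} if it has at least $2k/3$ terminals.

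Given $s\in T$, let $f_{\alpha,\beta}$ be $\alpha f$ plus the cut function of the star that joins $s$ to $T-s$ by edges of weight $\beta$. Then $f_{\alpha,\beta}(X)=\alpha f(X)+\beta|X\cap T|$ whenever $s\notin X$. So when Theorem~\ref{thm:threshold} is applied to $f_{\alpha,\beta}$ with root $s$, its calls still have the form \eqref{eq:call}.

\begin{claim}\label{clm:pivot}
Given $\sigma=O(M)$, at cost $\tO(\mu(V))$ we can find a terminal in a large $\sigma$-class or decide that there is no such class.
\end{claim}

\begin{proof}
Theorem~\ref{thm:threshold} lets us test a candidate, so we may assume that a large class $C$ exists. We maintain a terminal $s$ and an integer $\Delta$ such that every set containing $C$ and avoiding $s$ has value at least $\sigma-\Delta$. Initially $s$ is arbitrary and $\Delta=\sigma$. Once $\Delta=0$ we have $s\in C$. It suffices to show how to replace $\Delta\ge1$ by $\Delta'=\lfloor\Delta/2\rfloor$.

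Apply Theorem~\ref{thm:threshold} to $f'=f_{2k,3\Delta}$ with root $s$ and threshold $2k\sigma$. Let $T'\subseteq T-s$ consist of the terminals in no output set. A set $X\subseteq V-s$ that meets $C$ either splits $C$, and then $f(X)\ge\sigma$, or contains $C$, and then $f'(X)\ge2k(\sigma-\Delta)+2k\Delta$. Hence $C-s\subseteq T'$.

Call a set \emph{low} if its $f$-value is less than $\sigma-\Delta'$. A low set $X$ avoiding both $s$ and $C$ satisfies
\[
f'(X)\le2k(\sigma-\Delta'-1)+k\Delta<2k\sigma,
\]
so it misses $T'$. Thus every low subset of $V-s$ that meets $T'$ contains $C$. A hitting set $H$ for $(V-s,T')$ at threshold $\sigma-\Delta'$ therefore has at most one element.

If $H=\emptyset$, no low set contains $C$ and avoids $s$, and we keep $s$. If $H=\{h\}$, we replace $s$ by $h$. To justify this, suppose that a low set $Y\supseteq C$ avoids $h$. If $s\notin Y$, then $H$ fails to hit $Y$. If $s\in Y$, then $V\setminus Y$ is low, avoids $s$ and $C$, and contains $h\in T'$. Both cases are impossible.
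\end{proof}

\begin{claim}\label{clm:split}
Let $\lambda(T)<\tau=O(M)$. At cost $\tO(\mu(V))$ we can find $s\in T$ and disjoint light sets $Y_1,\dots,Y_r\subseteq V-s$ with the following properties.
\begin{enumerate}
\item Each $Y_i$ has at most $5k/6$ terminals. One of them, $u_i$, satisfies $f(Y_i)\le f(Y)$ whenever $u_i\in Y\subseteq Y_i$.
\item If there is a large $\tau$-class $C$, the sets avoid $C$ and cover a $1/\tO(1)$ fraction of $T\setminus C$. Otherwise they cover a $1/\tO(1)$ fraction of $T$.
\end{enumerate}
\end{claim}

\begin{proof}
By binary search with Claim~\ref{clm:pivot}, find the largest $\sigma\le\tau$ for which there is a large $\sigma$-class $C$, and find some $s\in C$. A set of value less than $\sigma$ that avoids $s$ also avoids $C$, so it has at most $k/3$ terminals. If $\sigma=\tau$, apply Theorem~\ref{thm:threshold} and take the family that covers the most terminals.

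Suppose $\sigma<\tau$. We do the same with $f'=f_{k,1}$ and threshold $k\sigma+\lfloor5k/6\rfloor+1$. A set $X\subseteq V-s$ is below this threshold exactly when $f(X)\le\sigma$ and $|X\cap T|\le5k/6$. Call such a set \emph{good}. For $Y\subseteq Y_i$, the inequality $f'(Y_i)\le f'(Y)$ implies $f(Y_i)\le f(Y)$. This gives the first property. For the second, we show that more than $k/6$ terminals lie in good sets.

Write $X_v=S(v,V-s)$. No $(\sigma+1)$-class is large, so more than $k/3$ terminals $v$ have $f(X_v)\le\sigma$. If all these sets $X_v$ are good, we are done. Otherwise let $X$ be an inclusion-wise minimal one that is not good. It has more than $5k/6$ terminals, so $f(X)=\sigma$.

Every $u\in X\cap T$ has $X_u\subseteq X$ and $f(X_u)\le\sigma$. If $X_u=X$, then every set of value at most $\sigma$ that contains $u$ and avoids $s$ contains all of $X$. So the terminals with $X_u=X$ lie in one $(\sigma+1)$-class, and there are fewer than $2k/3$ of them. The other terminals of $X$ number more than $k/6$. For each of them, $X_u$ is good by the choice of $X$.
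\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For the first part choose $\varepsilon'=\Theta(\varepsilon/\log n)$ with $(1+\varepsilon')^{1+\log_{6/5}n}\le1+\varepsilon$. For the second part put $\varepsilon'=0$. The algorithm $\cB$ is recursive. Each instance inherits a threshold $\tau$, initially $0$, and $\lambda_0$ always refers to the original instance. An instance with one terminal returns the one-vertex tree. Otherwise $\cB$ proceeds as follows.

\begin{description}
\item[Step 1.] Compute $\lambda(T)$ by binary search with Theorem~\ref{thm:threshold}. If $\lambda(T)\ge\tau$, \emph{reset} $\tau$ to $\lfloor\lambda(T)+\varepsilon'(\lambda(T)-\lambda_0)\rfloor+1$. Obtain $s,Y_1,\dots,Y_r$ from Claim~\ref{clm:split}.
\item[Step 2.] Recurse on $r$ \emph{inner} instances, the $i$-th obtained by contracting $V\setminus Y_i$ to a non-terminal $z_i$. Recurse also on the \emph{outer} instance, obtained by contracting each $Y_i$ to a non-terminal $y_i$. Let $\pi_i$ and $\pi_0$ be the maps returned by the inner and outer instances.
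\item[Step 3.] Join $\pi_i(z_i)$ to $\pi_0(y_i)$ for every $i$. Let $\pi$ agree with $\pi_i$ on $Y_i$ and with $\pi_0$ elsewhere.
\end{description}

The new edges have weights $f(Y_i)$, and the old edges keep their weights. The value $\lambda(T)$ never decreases from an instance to a child. Hence in every instance
\begin{equation}\label{eq:near}
f(Y_i)\le\lambda(T)+\varepsilon'(\lambda(T)-\lambda_0).
\end{equation}

\emph{Approximation.} The outer instance preserves the connectivities between its terminals. Indeed, let $X$ be a minimum cut between two of them, complemented if necessary so that $u_i\in X$. Then $f(X\cup Y_i)\le f(X)+f(Y_i)-f(X\cap Y_i)\le f(X)$. We can uncross in this way with each $Y_i$ in turn.

Now let $X\not\ni s$ be a minimum cut between two terminals of $Y_i$. Since $f(X\cup Y_i)\ge\lambda(T)$, submodularity and \eqref{eq:near} give $f(X\cap Y_i)\le f(X)+\varepsilon'(f(X)-\lambda_0)$. So an inner step multiplies $\lambda(u,v)-\lambda_0$ by at most $1+\varepsilon'$.

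A recursion path has at most $\log_{6/5}n$ inner steps. Together with \eqref{eq:near}, this shows that every tree edge $xy$ has weight at most $\lambda_0+(1+\varepsilon)(\lambda(x,y)-\lambda_0)$. When $\varepsilon'=0$, its weight is at most $\lambda(x,y)$. A minimum cut between $u$ and $v$ separates the ends of some edge $xy$ on their tree path, and that edge has $\lambda(x,y)\le\lambda(u,v)$. The bounds on $\tilde\lambda$ follow.

\emph{Cost.} Along a recursion path, $\lambda(T)-\lambda_0$ grows between consecutive resets by at least $1$ and by a factor of at least $1+\varepsilon'$. So there are $\tO(1/\varepsilon)$ resets in the first part. In the second part all connectivities are preserved, so there are at most $D$ resets.

Consider a run of outer steps without a reset. While there is no large $\tau$-class, $T$ shrinks by a factor $1-1/\tO(1)$ per step. Once a large class $C$ exists, it remains one, and $T\setminus C$ shrinks at this rate. The run therefore has length $\tO(1)$. Thus the recursion depth is $\tO(1/\varepsilon)$ in the first part and $\tO(D)$ in the second.

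Each set $Y_i$ creates two elements and one tree edge. So the instances at any one depth have at most $3n$ elements in total, and together they cost $\tO(n)$.
\end{proof}

\section{The cut threshold lemma}\label{sec:threshold}

We may assume $1\le\tau\le M+1$. Identify $V$ with $\{0,\dots,n-1\}$ and put $b=\lceil\log_2n\rceil$. The algorithm works in rounds in which it \emph{marks} light sets, and the marked sets are its output. From now on $T$ denotes the terminals not covered in earlier rounds.

\begin{definition}[Chain]\label{def:chain}
Let $\delta\ge1$ be an integer. A set $X$ is a \emph{$\delta$-chain} with \emph{anchor} $t\in X$ if
\begin{enumerate}
\item[(C1)] $f(X)\le\tau-\delta$;
\item[(C2)] every subset of $X$ that contains $t$ has value greater than $\tau-2\delta$;
\item[(C3)] every subset of $X-t$ that meets $T$ has value at least $\tau$.
\end{enumerate}
\end{definition}

For $v\in X\cap T$, the set $S(v,X)$ has value at most $\tau-\delta$, so it contains $t$. By Fact~\ref{fact}, these sets are nested. The following lemma, proved in Section~\ref{sec:sampling}, replaces random sampling.

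\begin{lemma}[Sampling]\label{lem:sampling}
There is an integer $m=O(\log^6n)$ with the following property. Let $Z\subseteq U$ satisfy $f(Z)\le f(Y)$ whenever $Z\subseteq Y\subseteq U$, and let $\delta\le\tau$ and $\ell\le n$ be positive integers. At cost $\tO(\mu(U))$ we can deterministically compute $R\subseteq T\cap(U\setminus Z)$ such that the following holds for every $\delta$-chain $X\subseteq U$ with anchor in $Z$. If $P=T\cap(X\setminus Z)$ satisfies $\ell\le|P|<2\ell$, then
\begin{enumerate}
\item there are at most $m$ distinct sets $S(v,X)$ with $v\in R\cap X$, and
\item one of these sets contains at least half of $P$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm}

We use the isolating set lemma of \cite{MN21,CQ21} in a recursive form. Given $\emptyset\ne H\subseteq U$, halve $H$ repeatedly to get a binary tree of depth at most $b$, in which node $x$ carries a set $H_x$. Put $U_x=U$ at the root, and define
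\[
Z_x=S(H_x,U_x),\qquad U_x=Z_y\setminus(H_y\setminus H_x)\quad\text{if $x$ is a child of $y$}.
\]
By Fact~\ref{fact}(b) and induction, $Z_x=S(H_x,U\setminus(H\setminus H_x))$. By Fact~\ref{fact}(c), the sets $Z_x$ at any one depth are disjoint. So this \emph{bisection tree} costs $O(\mu(U)\log n)$. Its leaves give the pairwise disjoint \emph{isolating sets} $I(u,H)=S(u,U\setminus(H-u))$ for $u\in H$.

Put $J=(\lfloor\log_2\tau\rfloor+1)(b+1)$ and $\kappa=8(b+1)Jm$. Let $\cS$ consist of the residue classes of $V$ modulo each of the first $\kappa b+1$ primes, so $|\cS|=\tO(1)$. This is a hit-and-miss family (cf.\ \cite{KP21}): for every $u\in V$ and every $N\subseteq V$ with $|N|\le\kappa$, some $A\in\cS$ contains $u$ and misses $N-u$. Indeed, at most $\kappa b$ primes divide one of the differences $u-v$ with $v\in N-u$.

One round consists of the following steps.

\begin{description}
\item[Step 1.] Compute a hitting set $H$ for $(V-s,T)$, and stop if it is empty. Build the bisection tree of $H$ in $V-s$. Mark its isolating sets, which are light.
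\item[Step 2.] For every node $x$ and all powers of two $\delta\le\tau$ and $\ell\le n$, obtain $R$ from Lemma~\ref{lem:sampling} applied to $Z_x\subseteq U_x$. Then \emph{sweep} $R$ by repeating the following $m$ times.
\begin{enumerate}
\item[(i)] Compute a hitting set $H'$ for $(U_x,R)$.
\item[(ii)] For all $A,B\in\cS$, compute the isolating sets of $H'\cap A\cap B$ in $U_x$, and mark the light ones.
\item[(iii)] Delete from $R$ the elements of the light sets obtained with $A=B$.
\end{enumerate}
\item[Step 3.] Delete from $T$ all elements of marked sets.
\end{description}

The regions $U_x$ of the left children at one depth are disjoint, and so are those of the right children. Hence a round costs $\tO(\mu(V))$, and its marked sets form $\tO(1)$ families of disjoint sets. Each marked set is an isolating set of a terminal, which gives Property 2 of Theorem~\ref{thm:threshold}. When the algorithm stops, no light subset of $V-s$ meets $T$, which gives Property 1. It remains to bound the number of rounds.

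\begin{claim}\label{clm:sweep}
Consider a sweep of $R$ in $U_x$ and a light set $X\subseteq U_x$. Suppose that there are at most $m$ distinct sets $S(v,X)$ with $v\in R\cap X$, and that $|H'\cap X|\le\kappa$ in every iteration. Then each of these sets is contained in a marked set.
\end{claim}

\begin{proof}
Consider an iteration in which the current $R$ meets $X$. There is some $u\in H'\cap X$, and some $A\in\cS$ with $H'\cap A\cap X=\{u\}$. The region of $I(u,H'\cap A)$ contains $X$. So this isolating set is light, and it contains $S(u,X)$ by Fact~\ref{fact}(b). Every $v$ with $S(v,X)=S(u,X)$ therefore leaves $R$. After $m$ iterations, all elements of $R\cap X$ have left.

Suppose that $v\in X$ leaves $R$ because it lies in the light set $I(u,H'\cap A)$, where now $u$ and $A$ are arbitrary. Choose $B\in\cS$ with $u\in B$ and $H'\cap B\cap X\subseteq\{u\}$. The region of $I(u,H'\cap A\cap B)$ contains that of $I(u,H'\cap A)$. So the former set is light, is marked, and contains $v$. Its region also contains $X$, so it contains $S(v,X)$ by Fact~\ref{fact}(b).
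\end{proof}

For a light set $Q\subseteq V-s$ and $v\in Q$, put $d_Q(v)=\tau-f(S(v,Q))\in[1,\tau]$. Partition $Q$ into \emph{scales} according to $\lfloor\log_2d_Q(v)\rfloor$. This partition does not depend on $T$. A round \emph{advances} $Q$ if it deletes at least half of the terminals in the highest scale of $Q$ that meets $T$. A fixed set $Q$ can be advanced at most $J$ times.

\begin{claim}\label{clm:advance}
Let $Q\subseteq V-s$ be light. If in some round $|H\cap Q|=1$ and every set $H'$ satisfies $|H'\cap Q|\le\kappa$, then the round advances $Q$.
\end{claim}

\begin{proof}
Let $H\cap Q=\{t\}$. Every light subset of $Q$ that meets $T$ contains $t$. So the sets $S(v,Q)$ with $v\in Q\cap T$ are nested, and $t$ maximizes $d_Q$ on $Q\cap T$. Let $\delta$ be the power of two with $\delta\le d_Q(t)<2\delta$. Let $X$ be the largest set $S(v,Q)$ with $v\in Q\cap T$ and $d_Q(v)\ge\delta$. Then $X$ is a $\delta$-chain with anchor $t$, and $X\cap T$ is exactly the set of terminals in the highest scale.

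Let $x_0,\dots,x_d$ be the path in the bisection tree from the root to the leaf of $t$. Put $X^0=X$ and $X^{i+1}=X^i\cap Z_{x_i}$. Since $X\cap H=\{t\}$, we have $X^i\subseteq U_{x_i}$ for $i\le d$. By Fact~\ref{fact}(a), $f(X^{i+1})\le f(X^i)$. Thus each $X^i$ is a $\delta$-chain with anchor $t\in Z_{x_i}$.

If $T\cap(X^i\setminus X^{i+1})$ is nonempty, apply Lemma~\ref{lem:sampling} and Claim~\ref{clm:sweep} to $X^i$, at the node $x_i$ and for the appropriate $\ell$. They show that at least half of this set is deleted. Finally, $X^{d+1}$ lies in $Z_{x_d}$, which is marked in Step 1. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The number $\nu(V-s,T)$ never increases. We show that it drops to at most $3/4$ of its value in any $2J$ consecutive rounds. This bounds the number of rounds by $O(J\log n)$.

Suppose instead that it goes from $\nu_0$ to $\nu_1>3\nu_0/4$. Choose $\nu_1$ disjoint light subsets $Q_j$ of $V-s$ that still meet $T$ at the \emph{end} of these rounds. Consider any one of the rounds. Each $Q_j$ meets $H$, and $|H|\le\nu_0$. So at most $\nu_0-\nu_1<\nu_1/3$ of them contain two or more elements of $H$.

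A hitting set $H'$ computed at node $x$ has size $\nu(U_x,R)\le|H_x|$, because every light subset of $U_x$ that meets $T$ also meets $H\cap U_x=H_x$. So all the sets $H'$ of the round have total size at most $(b+1)Jm|H|\le\kappa\nu_0/8$. Hence at most $\nu_0/8<\nu_1/6$ of the sets $Q_j$ contain more than $\kappa$ elements of some $H'$.

By Claim~\ref{clm:advance}, each of the $2J$ rounds advances more than half of the sets $Q_j$. Some $Q_j$ is then advanced more than $J$ times, a contradiction.
\end{proof}

\subsection{Deterministic sampling}\label{sec:sampling}

Towards Lemma~\ref{lem:sampling}, we first show that chains are rigid.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $X$ be a $\delta$-chain with anchor $t$. Let $v_1,\dots,v_r\in X\cap T$ be such that the sets $X_i=S(v_i,X)$ strictly increase. Let $W\subseteq V$ contain $t$, and let $a$ be the number of indices $i$ for which $W$ contains exactly one of $v_i,v_{i+1}$. Then
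\[
f(W)\ge f(W\cup X)+\delta(a-2).
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact}(b), $v_j\notin X_i$ for $j>i$. Suppose that $v_i\notin W$ and $v_{i+1}\in W$. The set $X_i\setminus W$ contains $v_i$ and avoids $t$. By (C3) and posimodularity,
\[
f(W\setminus X_i)\le f(W)+f(X_i)-f(X_i\setminus W)\le f(W)-\delta .
\]
The set $(W\setminus X_i)\cap X_{i+1}$ contains $v_{i+1}$ and avoids $t$. By (C3) and submodularity,
\[
f(W\cup X_{i+1})\le f(W\setminus X_i)+f(X_{i+1})-\tau\le f(W)-2\delta .
\]
Replacing $W$ by $W\cup X_{i+1}$ does not affect the membership of $v_j$ for $j>i+1$. There are at least $(a-1)/2$ such indices $i$. Processing them in increasing order gives a set $W'$ with $W\subseteq W'\subseteq W\cup X$ and $f(W')\le f(W)-\delta(a-1)$. By (C1) and (C2),
\[
f(W\cup X)\le f(W')+f(X)-f(W'\cap X)\le f(W')+\delta.\qedhere
\]
\end{proof}

The next lemma tilts the weights of some terminals by a large factor. It then corrects the weights so that each set of small value keeps about the same total. For a nonnegative integer vector $p$, its \emph{level sets} are the sets $\{p\ge i\}$ with $i\ge1$. Weights are extended by zero outside their domain.

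\begin{lemma}[Reweighting]\label{lem:reweight}
Let $g\ge0$ be submodular on a set $L$ with $|L|\le n$, and let $g(\emptyset)=0$. Let $w$ be positive weights on $N\subseteq L$, any two within a factor $\rho$ of each other. Let $0<\eta<1$, let $c$ be a positive integer, and let $c_v\in\{0,c\}$ for $v\in N$. Put $K=1+c\lceil\eta^{-1}\ln(2n\rho)\rceil$, and define convex functions $\psi_v$ on the integers by
\[
\psi_v(0)=0,\qquad\psi_v(r+1)-\psi_v(r)=w_v\big((1+\eta)^{r-c_v}-1\big).
\]
Let $p,q\in\{0,\dots,K\}^L$ minimize
\[
\Phi(p,q)=\hat g(p)+\hat g(q)+\sum_{v\in N}\big[\psi_v(p_v-q_v)+\eta w_v(p_v+q_v)\big],
\qquad\text{where }\hat g(p)=\sum_{i\ge1}g(\{p\ge i\}).
\]
Put $w'_v=w_v(1+\eta)^{p_v-q_v-c_v}$. Then for every $Y\subseteq L$ and every level set $W$ of $p$ or $q$,
\begin{align}
|w'(Y)-w(Y)|&\le3\eta\,w(Y)+2g(Y),\label{eq:keep}\\
g(W)&\le g(W\cup Y)+\max\{w'(Y),2w(Y)\}.\label{eq:tight}
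\end{align}
\end{lemma}

\begin{proof}
We first show that $p_v,q_v<K$ for $v\in N$. Fix $1\le i\le K$, and lower by one all entries of $p$ and $q$ that are at least $i$. The terms $\hat g$ do not increase, since $g\ge0$. The term $\psi_v$ changes only in two cases.
\begin{itemize}
\item If $q_v\ge i>p_v$, it does not increase.
\item If $p_v\ge i>q_v$, it increases by at most $w_v$. It does not increase if moreover $p_v\ge i+c$.
\end{itemize}
Optimality therefore gives
\begin{equation}\label{eq:decay}
\eta\,w(\{p\ge i\})+\eta\,w(\{q\ge i\})\le w(\{i\le p<i+c\}).
\end{equation}
Hence $w(\{p\ge i+c\})\le(1-\eta)\,w(\{p\ge i\})$. By the choice of $K$, the number $w(\{p\ge K\})$ is smaller than every single weight, so it is zero. Then $w(\{q\ge K\})=0$ by \eqref{eq:decay}.

The function $\hat g$ is the Lov\'asz extension of $g$, so it is subadditive \cite{Lov83}. Truncating a vector at $K$ does not increase $\hat g$. We may therefore add an indicator vector to $p$ or $q$ and then truncate, and the truncation affects no element of $N$. Adding $\one_Y$ to $p$ and to $q$ gives, respectively,
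\[
0\le g(Y)+w'(Y)-(1-\eta)w(Y),\qquad
0\le g(Y)+(1+\eta)w(Y)-\frac{w'(Y)}{1+\eta}.
\]
These two inequalities imply \eqref{eq:keep}.

Let $W$ be a level set of $p$, and add $\one_{Y\setminus W}$ to $p$. Since $p+\one_{Y\setminus W}=(p-\one_W)+\one_{W\cup Y}$, the term $\hat g(p)$ increases by at most $g(W\cup Y)-g(W)$. The sum over $N$ increases by at most $w'(Y)$. If $W$ is a level set of $q$, the same change to $q$ increases the sum over $N$ by at most $(1+\eta)w(Y)$. Optimality gives \eqref{eq:tight} in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $L=U\setminus Z$, and put $g(Y)=f(Z\cup Y)-f(Z)\ge0$ for $Y\subseteq L$. Set
\[
\eta=\frac1{40b},\qquad\omega=\frac{\delta}{\eta\ell},\qquad\rho=\frac{2n}\eta,
\]
and let $c$ be the least integer with $(1+\eta)^c>\rho^2$. Then $K=O(\log^4n)$ in Lemma~\ref{lem:reweight}.

Give each terminal of $T\cap L$ weight $\omega$. For $j=1,\dots,b$, apply Lemma~\ref{lem:reweight} to the surviving terminals, with $c_v=c$ exactly when the $j$-th bit of $v$ is $1$. Replace $w$ by $w'$, and discard every terminal whose weight is outside $[\eta\omega,2n\omega]$. Let $R$ be the set of final survivors.

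\emph{Cost.} Minimizing $\Phi$ is one call \eqref{eq:call} with $2K$ copies, by the encoding of Ishikawa \cite{Ish03}. Use the variables $x_i=\one[p_v\ge i]$ and $y_j=\one[q_v\ge j]$ for $1\le i,j\le K$. Then $\psi_v(p_v-q_v)$ equals a linear function minus
\[
\sum_{i,j}\big(\psi_v(i-j+1)-2\psi_v(i-j)+\psi_v(i-j-1)\big)x_iy_j,
\]
and these second differences are nonnegative. Large multiples of $x_{i+1}(1-x_i)$ and $y_{j+1}(1-y_j)$ force the level sets to be nested. Every weight is $\omega$ times a power of $1+\eta$ whose exponent is $\tO(1)$ in absolute value. So after clearing denominators, all coefficients have $\tO(1)$ bits. The total cost is $O(bK\mu(U))$.

\emph{Property 2.} Fix $X$ and $P$ as in the statement. Let $\Omega=\omega|P|$ be the initial weight of $X$, so that $\delta/\eta\le\Omega<2\delta/\eta$. Let $Y$ be $X$ or one of the sets $S(v,X)$ with $v\in X\cap T$. The anchor lies in $Y\cap Z$, so submodularity and (C2) give
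\[
g(Y\setminus Z)\le f(Y)-f(Y\cap Z)<\delta\le\eta\Omega .
\]
We claim that, at all times, the weight of $Y$ is within $\Omega/4$ of its initial weight. Assume this for the earlier steps, so that $w(Y)\le w(X)\le5\Omega/4$. By \eqref{eq:keep}, the next reweighting changes the weight of $Y$ by at most $6\eta\Omega$. Discarding small weights loses at most $\eta\omega|P|=\eta\Omega$. The accumulated change is thus at most $7b\eta\Omega<\Omega/4$. In particular, no weight in $X$ exceeds $5\Omega/4<2n\omega$, so none is discarded for being large. This proves the claim.

It follows that $R\cap X\ne\emptyset$. Let $Y$ be the largest set $S(v,X)$ with $v\in R\cap X$. It contains $R\cap X$, so its final weight is at least $3\Omega/4$. Its initial weight was therefore at least $\Omega/2$, which means $|Y\cap P|\ge|P|/2$.

\emph{Property 1.} Any two survivors $u\ne v$ are separated by one of the at most $2Kb$ level sets computed. To see this, consider a step for which their bits differ. If $p_u=p_v$ and $q_u=q_v$ in that step, then the ratio of their weights changes by the factor $(1+\eta)^{\pm c}$. This is impossible, since the ratio lies in $[1/\rho,\rho]$ both before and after the step.

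Choose $v_1,\dots,v_r\in R\cap X$ whose sets $S(v_i,X)$ strictly increase. Let $W$ be one of the level sets. Inequality \eqref{eq:tight} with $Y=X\setminus Z$ gives
\[
f(Z\cup W)\le f(Z\cup W\cup X)+5\Omega/2\le f(Z\cup W\cup X)+5\delta/\eta .
\]
By Lemma~\ref{lem:rigid}, applied to $Z\cup W$, the set $W$ separates at most $2+5/\eta$ consecutive pairs $v_i,v_{i+1}$. Every such pair is separated by some level set. Hence
\[
r\le m:=1+2Kb(2+5/\eta)=O(\log^6n).\qedhere
\]
\end{proof}

\subsection{Hitting sets}\label{sec:hitting}

It remains to prove Lemma~\ref{lem:hitting}. We use the greedy algorithm for source location (see \cite{AIMF02}), run in an order that makes its tests cheap. Kolmogorov \cite{Kol22} computes the cuts of a random order on graphs with $O(n^{1.585})$ vertices in total, in expectation. We construct an order deterministically at near-linear cost.

\begin{lemma}[Ordering]\label{lem:order}
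Given $T\subseteq U$, at cost $O(\mu(U)\log^6n)$ we can deterministically compute an ordering $v_1,\dots,v_t$ of $T$ and the sets $Y_i=S(v_i,U\setminus\{v_{i+1},\dots,v_t\})$, such that $\sum_i\mu(Y_i)=O(\mu(U)\log n)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hitting}]
Start with $H=T$. For $i=1,\dots,t$, delete $v_i$ from $H$ unless $S(v_i,U\setminus(H-v_i))$ is light. By Fact~\ref{fact}(b) this set lies in $Y_i$, so a call of size at most $\mu(Y_i)$ finds it.

When $v_i$ is deleted, no light subset of $U$ meets $H$ in $v_i$ alone. So $H$ continues to meet every light subset of $U$ that meets $T$. The region of a retained terminal only grows afterwards, so its final isolating set is light. These isolating sets are disjoint, which gives $|H|\le\nu(U,T)$. The hitting property gives the reverse inequality.
\end{proof}

To prove Lemma~\ref{lem:order}, we allow terminals to be sets. Let $\cT$ be a family of $t$ disjoint nonempty subsets of $U$. A \emph{list} is a sequence $A_1,\dots,A_r$ of distinct members of $\cT$. Its \emph{cuts} are
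\[
Y_i=S\Big(A_i,\ U\setminus\bigcup\big(\cT\setminus\{A_1,\dots,A_i\}\big)\Big),
\]
and its \emph{load} is $\sum_i\mu(Y_i)$.

\begin{claim}\label{clm:thin}
Given a list of length $r$ and its cuts, at cost $\mu(U)$ we can compute a sublist of length $\lfloor r/2\rfloor$ and load at most $\mu(U)$, together with its cuts.
\end{claim}

\begin{proof}
Process the pairs $(1,2),(3,4),\dots$ in order, and drop an unpaired last index. For each index $i$ of the current pair, let $L_i$ be $Y_i$ minus the cuts of all indices dropped in earlier pairs. Keep the index with the smaller $\mu(L_i)$ and drop the other. The sets $L_i$ of the dropped indices are disjoint. So the sets $L_i$ of the kept indices have total weight at most $\mu(U)$.

Let $Y_i'$ be the cut of a kept member $A_i$ in the sublist. Its region has only shrunk, so $Y_i'\subseteq Y_i$. If $j$ was dropped in an earlier pair, then $A_j\cap Y_i'=\emptyset$ and $A_i\cap Y_j=\emptyset$. By Fact~\ref{fact}(c), $Y_i'\cap Y_j=\emptyset$. Thus $Y_i'\subseteq L_i$, and a call of size at most $\mu(L_i)$ finds it.
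\end{proof}

\begin{claim}\label{clm:third}
At cost $O(\mu(U)\log^5(2t))$ we can compute a list of length at least $t/3$ and load at most $\mu(U)$, together with its cuts.
\end{claim}

\begin{proof}
For $t=1$, one call suffices. For $2\le t\le2000$, list all members, compute their cuts, and apply Claim~\ref{clm:thin}. For larger $t$, put $a=\lceil\sqrt t\,\rceil$. Start with the empty list and extend it ten times as follows.

Arrange the $t'$ unlisted members into $\lfloor t'/a\rfloor$ groups of $a$ members each, leaving fewer than $a$ over. If there is no group, do nothing. Otherwise recurse on the family of the unions of the groups, in $U$ minus the leftover members. This gives a list of groups $G_1,\dots,G_q$ with cuts $Z_1,\dots,Z_q$ of total weight at most $\mu(U)$. For $i=1,\dots,q$ in order, recurse on the members of $G_i$ in the region $Z_i$, and append the resulting list.

We must compute the cuts of the appended members in the full list. Let $A$ be such a member of $G_i$, and let $W$ be its region in the full list. Then $W$ is contained in the region that defines $Z_i$, so $S(A,W)\subseteq Z_i$ by Fact~\ref{fact}(b). Hence $S(A,W)=S(A,W\cap Z_i)$. By Fact~\ref{fact}(b) again, this set lies in the cut of $A$ found by the recursion in $Z_i$. Those cuts have total weight at most $\sum_i\mu(Z_i)\le\mu(U)$. So all the new cuts can be computed at cost $\mu(U)$.

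An extension appends at least $\frac19a\lfloor t'/a\rfloor\ge(t'-a)/9$ members. After ten extensions, the number of unlisted members is at most $a+(8/9)^{10}t$, which is at most $t/3-1$ for $t>2000$. Claim~\ref{clm:thin} now gives a list of length at least $t/3$ and load at most $\mu(U)$.

Let $h(t)$ be the worst-case ratio of the cost to $\mu(U)$ for at most $t$ members. For $t>2000$ we have $h(t)\le20h(\lceil\sqrt t\,\rceil)+O(1)$. The recursion depth is at most $\log_2\log_2t$, and $\log_220<5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Apply Claim~\ref{clm:third} to the singletons of $T$. Remove the listed terminals from the family, but not from $U$, and repeat. After $O(\log n)$ repetitions all terminals are listed. The concatenation of the lists is the required ordering, and their cuts are the sets $Y_i$.
\end{proof}

\section{Application I: Query complexity}\label{sec:query}

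\begin{lemma}\label{lem:query}
Let $f$ be a symmetric submodular function with integer values in $[0,M]$. The deterministic value-query complexity is
\begin{itemize}
\item $\tO(n^2)$ for finding $\{v:\lambda(v,s)<\tau\}$, given $s$ and $\tau$;
\item $\tO(n^2/\varepsilon)$ for finding a $(1+\varepsilon)$-approximate Gomory--Hu tree;
\item $\tO(n^2D)$ for finding an exact Gomory--Hu tree, if there are $D$ distinct connectivity values.
\end{itemize}
\end{lemma}

\begin{remark}
The classical approach with $n-1$ SFM calls gives $\tO(n^3)$ queries for each of these tasks. The lemma counts only queries. The SFM algorithm used in its proof does not run in polynomial time.
\end{remark}

\begin{proof}
Jiang \cite{Jia21} gives a deterministic algorithm that minimizes a submodular function on $N$ elements with $O(N^2\log N)$ value queries. Take this algorithm as $\cA$. One evaluation of \eqref{eq:call} needs $K=\tO(1)$ queries to $f$. Every call has size $N=\tO(n)$, so it needs $\tO(nN)$ queries. Summing over the calls in Theorems~\ref{thm:threshold} and~\ref{thm:tree} gives the three bounds.
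\end{proof}

\section{Application II: Hypergraphs and element connectivity}\label{sec:hyper}

The cut function of a weighted hypergraph assigns to $X$ the total weight of the hyperedges that meet both $X$ and its complement. It is symmetric and submodular. Let $p=n+\sum_e|e|$ be the size of the hypergraph.

\begin{lemma}\label{lem:hyper}
For hypergraphs of arbitrary rank with polynomially bounded positive integer weights, there are deterministic algorithms for the three tasks of Lemma~\ref{lem:query} with running times $p^{1+o(1)}$, $p^{1+o(1)}/\varepsilon$ and $p^{1+o(1)}D$, respectively. The trees may be computed on any terminal set.
\end{lemma}

\begin{proof}
In each instance, let $\mu(v)$ be one plus the number of hyperedges containing $v$. Consider a call \eqref{eq:call} of size $N$. Merge $Z$ into the source and $V\setminus U$ into the sink. Represent each copy of $f$ by Lawler's network \cite{Law73}, which uses $O(|e\cap U|)$ arcs for each hyperedge $e$. Up to an additive constant, each $\phi_v$ is a directed cut function with $O(K^2)$ arcs.

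The call is thus a minimum cut problem with $\tO(N)$ arcs and $\tO(1)$-bit capacities. Capacity scaling reduces it to $\tO(1)$ maximum flow problems with polynomially bounded capacities. Each of these can be solved deterministically in almost-linear time \cite{BCK23}. Theorem~\ref{thm:threshold} now gives the first bound.

For the trees we must bound the sizes of the contracted hypergraphs. After each contraction, delete hyperedges of size one and merge parallel hyperedges of size two. Define the \emph{excess} of a hypergraph as $\sum_e(|e|-2)$. The children of an instance have the same total excess as the instance. Indeed, a hyperedge inside some $Y_i$ passes to that child only. Any other hyperedge, with $a_1,\dots,a_j\ge1$ vertices in $j$ of the sets $Y_i$ and $a_0$ vertices elsewhere, contributes
\[
\sum_{i=1}^j(a_i-1)+(a_0+j-2)=|e|-2 .
\]

Split the recursion tree into maximal paths of outer steps. The size does not increase along such a path. Group the first instances of the paths into $O(\log n)$ \emph{generations}, according to the number of inner steps above them. A generation has at most $3n$ vertices and excess at most $p$ in total. The hyperedges of the next generation are of three kinds.
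\begin{itemize}
\item Those lying inside a set $Y_i$. They leave their path, so there are no more of them than there are hyperedges in the current generation.
\item Those of size at least three that contain the new vertex $z_i$. The excess bounds their number by $p$.
\item Those of size two that contain $z_i$. There are at most $3n$ of them.
\end{itemize}
Each generation therefore has total size $O(p\log n)$. The paths have length $\tO(1/\varepsilon)$ or $\tO(D)$, so all instances together have size $\tO(p/\varepsilon)$ or $\tO(pD)$. The time spent on one instance is its size times $p^{o(1)}$.
\end{proof}

The \emph{element connectivity} of two terminals in a graph is the minimum total weight of edges and non-terminal vertices whose removal separates them. This is a hypergraph connectivity. Replace each non-terminal vertex by one new non-terminal vertex per incident edge, and join these new vertices by a hyperedge of the same weight as the original vertex. The size grows by a constant factor. So for polynomially bounded positive integer weights, the bounds of Lemma~\ref{lem:hyper} also hold for element connectivity between terminals, with $p$ the size of the graph.

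\end{document}
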